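# Separation Between Wasserstein Loss and Planning Error for Model-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A model of limited capacity has to be wrong somewhere, and the loss function decides where. Asadi et al. (2018a) showed that value-aware model learning over Lipschitz value functions amounts to minimizing the Wasserstein metric. We show that this loss can be exponentially wasteful, even when one model must serve every Lipschitz reward. Consider models with $m$ possible next states per state-action pair. In dimension $d$, the Wasserstein minimizer can need $m$ of order $\varepsilon^{-d}$ to predict optimal values with mean error $\varepsilon$. We prove that every continuous MDP with $A$ actions and effective horizon $H$ has a stationary model on its own state space that achieves this with $m=O(H^3\log A/\varepsilon^2)$, whatever the dimension. For small $\varepsilon$ this is optimal in $H$, $A$ and $\varepsilon$. In a fixed dimension $d\ge3$, the best error has order $m^{-1/d}\min\{1,\sqrt{\log A/m}\}$. The gain has a price: in the worst case, only models with a large Lipschitz constant improve on the Wasserstein rate.

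## 1 Introduction

Model-based reinforcement learning is attractive because one model of the dynamics can be reused for many tasks. To keep planning affordable, the model is often limited to a few chance outcomes per transition. Examples are mixtures of deterministic maps (Asadi et al., 2018b), codebooks of chance events (Antonoglou et al., 2022), and scenario trees (Pflug, 2001). Such a model is imperfect, so we must decide which errors to accept.

Farahmand et al. (2017) proposed value-aware model learning (VAML), which penalizes the largest error in a Bellman backup over a class of value functions. Asadi et al. (2018a) identified this loss with the Wasserstein metric when the class is Lipschitz. Their result remains a standard justification for transport losses (Zhu et al., 2026), and recent guarantees for learned simulators also rest on Wasserstein error (Dann et al., 2026). Smaller models are known to suffice for narrow purposes. A deterministic model can match the backups of one value function (Voelcker et al., 2025). Matching the backups of all functions, however, forces the model to be exact (Grimm et al., 2020). This suggests that a model for all Lipschitz rewards must be accurate in Wasserstein, and so needs exponentially many outcomes in the dimension.

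We show that it does not, and we determine how many outcomes it needs. The answer is $\Theta(H^3\log A/\varepsilon^2)$ (Theorems 1 and 2). The Wasserstein loss lets an adversary choose a new value function at every state, whereas a task has only one value function. If nearby states err in different directions, no single task suffers from many of these errors. The planner can still seek out favorable errors, but it has only $\log A$ nats of choice per step. Theorem 3 gives the exact rate in fixed dimension and shows that this rapid variation between nearby states is necessary.

The closest earlier work is sparse sampling (Kearns et al., 2002). It obtains a dimension-free branching factor for a fixed reward by drawing a new random tree at each query. We use those trees, sharpen their analysis, turn them into one fixed model for all rewards, and prove lower bounds against arbitrary models.

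Several other ingredients are borrowed. Storing randomness in the state goes back to purification (Dvoretzky et al., 1951) and PEGASUS (Ng and Jordan, 2000). In PEGASUS the policy cannot see this randomness, while our planner sees all of it. Our information argument follows ideas of Raz (1998) and Russo and Zou (2016). The gap between $m^{-1/d}$ and $m^{-1/d-1/2}$ parallels the gap between deterministic and randomized quadrature (Bakhvalov, 1959).

## 2 Background

### 2.1 MDPs

The state space $\mathcal S$ is a compact metric space of diameter at most 1. It carries a nonatomic probability measure $\rho$ of full support. On the cube $[0,1]^d$ we use the maximum norm $|\cdot|$ and Lebesgue measure. The actions are $0,\dots,A-1$, with $A\ge2$. The discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$.

For a transition kernel $T$, write $Tf(s,a)=\int f(s')\,T(ds'\mid s,a)$. Let $\mathcal R$ be the set of rewards $R(s,a)\in[0,1]$ that are 1-Lipschitz in $s$. The optimal value functions are $Q_R$ and $V_R$. Policies may be randomized and depend on the history.

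### 2.2 Lipschitz Continuity and Wasserstein

The Wasserstein metric is $W(\mu,\nu)=\sup_f\int f\,d(\mu-\nu)$, where $f$ ranges over 1-Lipschitz functions. A kernel is *continuous*, or *$K$-Lipschitz*, if every map $s\mapsto T(\cdot\mid s,a)$ has that property with respect to $W$.

We use the theorem of Asadi et al. (2018a): if $T$ is $K$-Lipschitz and $\gamma K<1$, then $Q_R(\cdot,a)$ and $V_R$ are $C$-Lipschitz for all $R\in\mathcal R$, where $C=1/(1-\gamma K)$.

### 2.3 Models and Planning Error

An *$m$-outcome model* is a kernel $\widehat T$ on $\mathcal S$ such that every $\widehat T(\cdot\mid s,a)$ is supported on at most $m$ points. Hats denote values and expectations in the model.

**Definition 1.** Let $\Delta_R(s)=\max_a|\widehat Q_R(s,a)-Q_R(s,a)|$. The *planning error* of the model is
$$\mathrm{Err}=\sup_{R\in\mathcal R}\int\Delta_R\,d\rho .$$

Our lower bounds concern Err. Our upper bounds give the following stronger property.

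**Definition 2.** A model is *locally $\varepsilon$-accurate* if $\mathcal S$ has a finite partition into cells of positive measure such that, for every cell $I$ and every $R\in\mathcal R$,
$$\frac1{\rho(I)}\int_I\ \sup_{s\in I}\max_a\big|\widehat Q_R(x,a)-Q_R(s,a)\big|\,\rho(dx)\le\varepsilon .$$

This implies $\mathrm{Err}\le\varepsilon$. It also implies that the cell averages of $\widehat Q_R$ are uniformly within $\varepsilon$ of $Q_R$. Their greedy policy is therefore $2H\varepsilon$-optimal in the true MDP from *every* start state (Singh and Yee, 1994).

Put $e_f=\widehat Tf-Tf$. The second part of the next lemma uses potential shaping (Ng et al., 1999).

**Lemma 1.** *Let $T$ be $K$-Lipschitz with $\gamma K<1$.*

*(a) For every $R\in\mathcal R$ there is a 1-Lipschitz $f$ such that, for all $s$,*
$$\Delta_R(s)\le\gamma C\sup_\pi\widehat{\mathbb E}^\pi_s\sum_t\gamma^t|e_f(s_t,a_t)| .$$

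*(b) For 1-Lipschitz $f:\mathcal S\to[0,1]$, the reward $R_f=(1+f-\gamma Tf)/2$ is in $\mathcal R$. Every policy has true return $(H+f(s))/2$ from $s$. Its model return is this value plus $\frac\gamma2\widehat{\mathbb E}^\pi_s\sum_t\gamma^te_f(s_t,a_t)$. Hence, for every policy and every 1-Lipschitz $f$,*
$$\Big|\widehat{\mathbb E}^\pi_\rho\sum_t\gamma^te_f(s_t,a_t)\Big|\le 2\,\mathrm{Err}/\gamma. \tag{1}$$

*Proof.* Subtracting the Bellman equations gives
$$\widehat Q_R-Q_R=\gamma(\widehat T-T)V_R+\gamma\widehat T(\widehat V_R-V_R).\tag{2}$$
With $f=V_R/C$ we get $\Delta_R\le\gamma\max_a(C|e_f|+\widehat T\Delta_R)$. Iterating proves (a).

For (b), $R_f$ has Lipschitz constant at most $(1+\gamma K)/2\le1$. Both formulas for the return follow from
$$\sum_t\gamma^t\big(f(s_t)-\gamma Tf(s_t,a_t)\big)=f(s_0)+\sum_t\gamma^{t+1}\big(f(s_{t+1})-Tf(s_t,a_t)\big).$$
To obtain (1), apply them to $f$ and $-f$, each shifted into $[0,1]$. ∎

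### 2.4 Random Signs

Let $\sigma$ be a vector of independent uniform signs, and let $v_1,\dots,v_k$ be vectors. We use three standard facts (see Talagrand, 2021, Chapter 6).

- *Khintchine's inequality.* $\mathbb E|\langle\sigma,v\rangle|\ge c\|v\|_2$.
- *Contraction.* Applying a 1-Lipschitz function that fixes 0 to every coordinate of every $v_i$ does not increase $\mathbb E\max_i\langle\sigma,v_i\rangle$.
- *Sudakov minoration.* If $\|v_i\|_\infty\le y$ and $\|v_i-v_j\|_2\ge x$ for $i\neq j$, then $\mathbb E\max_i\langle\sigma,v_i\rangle\ge c\min\{x\sqrt{\log k},\,x^2/y\}$.

Here $c>0$ is universal.

## 3 The Value-Aware Loss and Its Minimizer

Over $C$-Lipschitz value functions, the VAML loss at $(s,a)$ is $C^2W(T(\cdot\mid s,a),\widehat T(\cdot\mid s,a))^2$. Let $w$ be the supremum of these Wasserstein distances. Equation (2) and Lemma 1 give
$$\gamma w/4\le\sup_R\sup_s\Delta_R(s)\le\gamma CHw .$$
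So the loss is the right one when the reward is tailored to a single query state. Its minimizer, however, can make the same error at every state.

**Proposition 1.** *For all $d$ and $m$ there is a 0-Lipschitz kernel on $[0,1]^d$ with the following properties. Exactly one $m$-outcome model minimizes the Wasserstein loss at every $(s,a)$. For some $R\in\mathcal R$, this model overestimates $V_R$ by at least $\gamma Hm^{-1/d}/192$ at every state, and its greedy policy loses the same amount.*

*Proof.* Let $q=\lceil m^{1/d}\rceil$ and $r=1/(8q)$. Take $m$ disjoint open cubes of side $1/q$, with centers $x_j$, and choose $y_j$ at distance $r$ from $x_j$. Action 0 leads to the origin. Every other action leads to
$$\nu=\frac1{3m}\sum_j(2\delta_{x_j}+\delta_{y_j}).$$
If $\mu$ is supported on a set $X$ of at most $m$ points, then
$$3m\,W(\mu,\nu)\ge\sum_j\big(2\operatorname{dist}(x_j,X)+\operatorname{dist}(y_j,X)\big).$$
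A cube with no point of $X$ contributes at least $11r$. A cube with one point contributes at least $r$, with equality only if that point is $x_j$. There are at least as many empty cubes as cubes with several points. So the unique minimizer is the uniform distribution on the $x_j$.

Let $f=(r-\operatorname{dist}(\cdot,\{x_j\}_j))_+$. Then $e_f(s,a)=(r/3)\mathbf 1\{a\ne0\}$. Take $R=R_f-(\gamma r/12)\mathbf 1\{a\neq0\}$, which is in $\mathcal R$. By Lemma 1(b), each nonzero action gains $\gamma r/12$ over action 0 in the model and loses $\gamma r/12$ in the true MDP. Finally, $r\ge m^{-1/d}/16$. ∎

Minimizing Wasserstein therefore requires $m\ge(\gamma H/(192\varepsilon))^d$ to guarantee error $\varepsilon$.

## 4 Models with Few Outcomes

The *sampling tree* of depth $n$ at $s$ has a root labeled $s$. A node of depth less than $n$ with label $x$ has $m$ children for each action $a$. Their labels are drawn independently from $T(\cdot\mid x,a)$. We view the tree $\omega$ as an MDP in which action $a$ leads to a uniformly chosen $a$-child. Let $Q^\omega_R(a)$ be its optimal $n$-step action value at the root.

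**Lemma 2.** *For $m\ge2$ and each fixed $R$,*
$$\mathbb E\max_a|Q^\omega_R(a)-Q_R(s,a)|\le2\sqrt{H^3\log A/m}+H\gamma^n .$$

*Proof.* Fix the first action $a$. A true optimal policy, run in the random tree, produces true trajectories. Hence $\mathbb EQ^\omega_R(a)\ge Q_R(s,a)-H\gamma^n$.

For the other direction, run the optimal policy of the tree, which knows all of $\omega$. Let $h_t=(s_0,a_0,\dots,s_t)$ record the labels and actions so far. Let $\omega_t$ be the labels strictly below the current node. Let $P_t(x)$ be the law of the labels below the root of a new sampling tree of depth $n-t$ at $x$. Define
$$I_t=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\omega_t\mid h_t)\,\|\,P_t(s_t)\big),\qquad k_t=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(s_{t+1}\mid h_t,a_t)\,\|\,T(\cdot\mid s_t,a_t)\big).$$

Conditioning also on $a_t$ increases the first quantity by the mutual information between $a_t$ and $\omega_t$ given $h_t$. This is at most $\log A$.

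Under $P_t(s_t)$, the $m$ branches belonging to any one action are independent and identically distributed. Divergence from a product measure is at least the sum of the marginal divergences. So, given $(h_t,a_t)$, the expected divergences of the $m$ branches of $a_t$ sum to at most $I_t+\log A$.

The pair $(s_{t+1},\omega_{t+1})$ is one of these branches, selected uniformly and independently. Convexity and the chain rule give
$$k_t+I_{t+1}\le\frac{I_t+\log A}{m}.$$
Since $I_0=0$, induction shows that $I_t$ and $k_t$ are at most $\log A/(m-1)$.

Now consider the policy in the true MDP that draws its action from $\mathrm{law}(a_t\mid h_t)$. The divergence between the laws of $(h_t,a_t)$ in the tree and in the true MDP is $\sum_{j<t}k_j$. By Pinsker's inequality, the expected rewards at time $t$ differ by at most $\sqrt{t\log A/m}$. Since $\sum_t\gamma^t\sqrt t\le H^{3/2}$,
$$\mathbb EQ^\omega_R(a)\le Q_R(s,a)+\sqrt{H^3\log A/m}.$$

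Finally, $Q^\omega_R(a)-R(s,a)$ is an average of $m$ independent variables in $[0,H]$. Hoeffding's lemma gives
$$\mathbb E\max_a|Q^\omega_R(a)-\mathbb EQ^\omega_R(a)|\le H\sqrt{\log(2A)/(2m)}\le H\sqrt{\log A/m}.\qquad∎$$

We can now state the first main result. It does not require $\gamma K<1$.

> **Theorem 1.** For every continuous kernel $T$ and every $m\ge2$, there is a model with $m$ equally likely outcomes that is locally $\varepsilon$-accurate with
> $$\varepsilon=3\sqrt{H^3\log A/m}.$$

*Proof.* The set $\mathcal R$ is compact in the uniform norm. Each $Q_R$ is continuous, and $R\mapsto Q_R$ is $H$-Lipschitz. The family $\{Q_R\}$ is therefore compact, and hence equicontinuous.

Fix $\delta>0$ and choose $n$ with $H\gamma^n\le\delta$. Partition $\mathcal S$ into the Voronoi cells of a fine finite net. The cells have positive measure. We take the net so fine that each cell has diameter at most $\delta$ and every $Q_R(\cdot,a)$ varies by at most $\delta$ on it.

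For each cell $I$, draw $N$ independent sampling trees $\omega_1,\dots,\omega_N$ at a point $s_I\in I$. The map $R\mapsto Q^\omega_R$ is also $H$-Lipschitz. Apply Lemma 2 and the law of large numbers on a finite net of $\mathcal R$. For large $N$, some realization satisfies
$$\frac1N\sum_{k=1}^N\max_a|Q_R^{\omega_k}(a)-Q_R(s_I,a)|\le2\sqrt{H^3\log A/m}+2\delta\tag{3}$$
for all $I$ and all $R\in\mathcal R$.

We embed this finite forest in $\mathcal S$. The assumptions on $\rho$ imply that $\mathcal S$ has no isolated points. So we can assign each non-root node its own point within $\delta$ of its label. Remove these finitely many points, and split what remains of each cell into $N$ sets of equal measure. Every point of the $k$th set acts as the root of $\omega_k$. The model follows the edges of the forest, and leaves are absorbing.

If $x$ is in the $k$th set, every reward before depth $n$ differs from its value in the tree by at most $\delta$. Hence $|\widehat Q_R(x,a)-Q_R^{\omega_k}(a)|\le H\delta+\delta$. Together with (3), this gives local accuracy $2\sqrt{H^3\log A/m}+(H+4)\delta$. Take $\delta$ small. ∎

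## 5 Optimality of the Number of Outcomes

A model is free to use unequal weights, to hide information in the state, and to make impossible moves that offset earlier errors. We show that none of this improves on Theorem 1.

Let $\gamma\ge1/2$ and $\varepsilon<1/8$. Put $D=\lceil H\rceil$, so that $\gamma^D\ge1/8$. Choose $D'>D$ with $H\gamma^{D'}\le\varepsilon$. Consider the tree of depth $D'$ in which node $v$ has children $(v,a,\xi)$, for each action $a$ and each $\xi\in\{1,\dots,n\}$. The integer $n$ will be large. Action $a$ leads from $v$ to $(v,a,\xi)$ with $\xi$ uniform, and leaves are absorbing.

A state is a node together with a coordinate in $[0,1]$, which the true dynamics reset to 0. States at different nodes are at distance 1, and states at the same node have their usual distance. This kernel is 1-Lipschitz, and every function of the node and action with values in $[0,1]$ is in $\mathcal R$. Let $\rho$ be uniform within each node, with mass $1/2$ at the root and positive mass at every other node.

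Fix a model with $\mathrm{Err}\le\varepsilon/2$ and start it uniformly in the root. For every policy and every $R\in\mathcal R$,
$$\text{model return}\le V_R(\text{root})+\varepsilon.\tag{4}$$
Let $v_t$ be the node at time $t$, and let $|v_t|$ be its depth. Let $\tau$ be the first $t\ge1$ at which $v_t$ is not an $a_{t-1}$-child of $v_{t-1}$, capped at $D'$.

**Lemma 3.** *Under uniformly random actions, $\widehat{\mathbb E}\gamma^{2\tau}\le30H\varepsilon$.*

*Proof.* Draw an independent uniform action $u(v)$ for every node, and follow the policy $u$. No node repeats before $\tau$, so $\tau$ has the same law as under uniformly random actions. Let $\tau'$ be the first time that $v_t=(v,a,\xi)$ for a pair $(v,a)$ not played earlier, capped at $D'$. Then $\tau\le\tau'$.

Put $f_u(v,a,\xi)=\mathbf 1\{a\ne u(v)\}$ and $f_u(\text{root})=0$. Consider the reward $\frac12(f_u(v)+\mathbf 1\{a=u(v)\})$. In the true MDP, up to time $D'$, a deviation from $u$ loses $1/2$ and recovers $1/2$ one step later. So the optimal value is at most $H/2+\varepsilon/2$. By (4),
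$$\widehat{\mathbb E}\sum_t\gamma^tf_u(v_t)\le3\varepsilon .$$

Suppose $\tau'<D'$ and $v_{\tau'}=(v,a,\xi)$. If $v$ was visited earlier, then $a\neq u(v)$. Otherwise $u(v)$ is still uniform given the trajectory so far. In both cases $f_u(v_{\tau'})=1$ with conditional probability at least $1/2$. Averaging over $u$ gives $\widehat{\mathbb E}\gamma^{\tau'}\le6\varepsilon+\gamma^{D'}\le7\varepsilon$.

Next use the reward $\gamma^{|v|}$. Its true value is at most $\sum_t\gamma^{2t}+\varepsilon$, so
$$\widehat{\mathbb E}\sum_t\gamma^t(\gamma^{|v_t|}-\gamma^t)\le2\varepsilon .$$
The terms with $t<\tau$ vanish. If $\tau<\tau'$, then $|v_\tau|\le\tau-1$. Before $\tau'$, the greatest depth reached grows by at most one per step. Thus $|v_t|\le t-1$ for $\tau\le t<\tau'$, and these terms are at least $(1-\gamma)\gamma^{2t}$. The terms with $t\ge\tau'$ are at least $(1-\gamma)\gamma^{2t}-2\gamma^t$.

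The sum is therefore at least $\gamma^{2\tau}/2-2H\gamma^{\tau'}$. It follows that $\widehat{\mathbb E}\gamma^{2\tau}\le4\varepsilon+28H\varepsilon\le30H\varepsilon$. ∎

> **Theorem 2.** There is a universal $c>0$ with the following property. For all $A\ge2$, $\gamma\ge1/2$ and $\varepsilon\le c/H$, there is an MDP with a 1-Lipschitz kernel for which every model with $\mathrm{Err}\le\varepsilon/2$ needs at least $cH^3\log A/\varepsilon^2$ outcomes.

*Proof.* Suppose the model has at most $m=\lfloor c_1H^3\log A/\varepsilon^2\rfloor$ outcomes, where the universal constant $c_1$ is fixed at the end. Choose $c\le c_1$ so small that $m\ge2D\log A$ and, by Lemma 3, $\widehat{\mathbb E}\gamma^\tau\le1/128$.

Give every non-root node an independent uniform sign. For $|v|\ge D$, let $Z(v)$ be the sum of the signs at depths $1,\dots,D$ on the path to $v$. With $\vartheta=D^{-1/2}$, define the random reward
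$$R(v)=\tfrac12+\tfrac12\sin(\vartheta Z(v))\,\mathbf 1\{|v|\ge D\}.$$

*True value.* By Hoeffding's inequality and a union bound, the following holds with probability tending to 1 as $n\to\infty$. For every $(v,a)$ with $|v|<D$, the signs of its $n$ children have average at most $n^{-1/3}$ in absolute value.

On this event, under any policy, each step multiplies $\exp(i\vartheta\cdot\text{partial sum})$ by a factor whose conditional mean is within $n^{-1/3}$ of $\cos\vartheta$. Hence $|\mathbb E\sin(\vartheta Z)|\le Dn^{-1/3}$. Fix $n\ge m$ so large that the average of $V_R(\text{root})$ over the signs is at most $H/2+\varepsilon$.

*A policy in the model.* At time $t<\min\{\tau,D\}$, choose for each action $a$ a set of exactly $m$ of the $a$-children of $v_t$. The set includes every $a$-child that the model can reach from $(s_t,a)$, and it is chosen without looking at the signs. Play the action whose set has the largest average sign, breaking ties uniformly. At all other times play uniformly.

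By symmetry, the actions are uniform once we average over the signs, so Lemma 3 applies. Let $b$ be the expected maximum of $A$ independent averages of $m$ signs. Sudakov minoration and Hoeffding's lemma give
$$c_0\sqrt{\log A/m}\le b\le\sqrt{2\log A/m}\le D^{-1/2},$$
with $c_0$ universal.

*Model return.* Condition on the whole trajectory. Each decision looked only at the children of one node, and these nodes are distinct. Signs of nodes with different parents therefore remain independent. By symmetry, a sign has conditional mean $b$ in a winning set, $-b/(A-1)$ in a losing set, and 0 elsewhere.

Let $G_t$ be the conditional mean of $2R(v_t)-1$. It is zero if $|v_t|<D$. Otherwise
$$G_t=\operatorname{Im}\prod_{j=1}^D(\cos\vartheta+ib_j\sin\vartheta),\qquad|b_j|\le b .$$
Comparing the product with $\cos^D\vartheta$ shows that $|G_t|\le\sqrt D\,b$.

If $D\le t<\tau$, every $b_j$ equals $b$. The product then has modulus at least $\cos^D\vartheta\ge1/2$. Its argument $D\arctan(b\tan\vartheta)$ lies between $\frac\pi4\sqrt D\,b$ and $\pi/2$. Hence $G_t\ge\sqrt D\,b/4$.

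The model return, averaged over the signs, is therefore at least
$$\frac H2+\frac{H\sqrt D\,b}{2}\Big(\frac{\gamma^D}4-2\,\widehat{\mathbb E}\gamma^\tau\Big)\ge\frac H2+\frac{H^{3/2}b}{128}.$$
By (4), $H^{3/2}b\le256\varepsilon$. This gives $m\ge(c_0/256)^2H^3\log A/\varepsilon^2$, a contradiction if $c_1<(c_0/256)^2$. ∎

## 6 Lipschitz Models in Fixed Dimension

The model of Theorem 1 is discontinuous and does not benefit from low dimension. We now take $\mathcal S=[0,1]^d$ with $d\ge3$, and we assume that $T$ is $K$-Lipschitz with $\gamma K<1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $d$, $\gamma$ and $K$.

**Lemma 4.** *Let $\Lambda=2^J$ for an integer $J\ge0$. There is a $d(K+6\Lambda^2)$-Lipschitz, $m$-outcome model that is locally $\varepsilon$-accurate with*
$$\varepsilon\lesssim m^{-1/d}\big(\Lambda^{-1}+\mathbf 1\{J\ge1\}\sqrt{\log A/m}\big).$$

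*Proof.* If $m<2\cdot4^d$, a constant model suffices. Otherwise let $M=q^d$, where $q$ is the largest integer with $2\cdot4^dq^d\le m$. Put $r=1/q$ and $h=r/\Lambda$. For $0\le j\le J$, partition $\mathcal S$ into *level-$j$ cubes* of side $r2^{-j}$. Let $\lfloor x\rfloor_j$ be the lower corner of the level-$j$ cube containing $x$.

*Construction.* Let $\mathcal X=h\mathbb Z^d\cap\mathcal S$. Let $U$ be the grid of spacing $h/(2\Lambda)$ in $[0,h/2]^d$. We call its $N=(\Lambda+1)^d$ points *seeds*. Define $\theta(s)$ by $\theta(s)_k=\operatorname{dist}(s_k,h\mathbb Z)$. Let $\alpha_x(s)$ be the multilinear interpolation weights of $s$ on $\mathcal X$, and let $\beta_u(s)$ be those of $\theta(s)$ on $U$.

Independently for each $x\in\mathcal X$, action $a$ and seed $u$, draw a stratified sample from $T(\cdot\mid x,a)$. That is, from each level-0 cube of mass $p>0$, draw $\lceil Mp\rceil$ independent points from the conditional law and give each weight $p/\lceil Mp\rceil$. This produces at most $2M$ points $X_i$, with weights $w_i\le1/M$. Set
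$$\nu_{x,a,u}=\sum_iw_i\,\delta_{\lfloor X_i\rfloor_J+u},\qquad\widehat T(\cdot\mid s,a)=\sum_{x,u}\alpha_x(s)\beta_u(s)\,\nu_{x,a,u}.$$
This model has at most $2M4^d\le m$ outcomes.

We have $W(\nu_{x,a,u},T(\cdot\mid x,a))\le r$. So $\nu_{x,a,u}$ changes by at most $Kh+2r$ between adjacent points of $\mathcal X$, and by at most $2r$ between adjacent seeds. Dividing by the grid spacings and summing over coordinates bounds the Lipschitz constant by $d(K+2\Lambda+4\Lambda^2)$.

*Reduction to finite MDPs.* Every outcome of $\nu_{x,a,u}$ has $\theta=u$, so the model preserves the seed. Define a kernel on $\mathcal X$ by $P_u(x'\mid x,a)=\int\alpha_{x'}\,d\nu_{x,a,u}$. For a bounded function $g$, put
$$\zeta_u(x,a;g)=\sum_iw_ig(X_i)-Tg(x,a),\qquad Y_u(x,t,g)=\max_\pi\mathbb E^{\pi,P_u}_x|\zeta_u(x_t,a_t;g)| .$$

Let $f$ be the function given by Lemma 1(a). Let $F_u$ be the optimal value in $P_u$ for the reward $|\zeta_u(\cdot\,;f)|+(K+1)h$, and put $\Phi(s)=\sum_{x,u}\alpha_x(s)\beta_u(s)F_u(x)$. The Bellman equations for the $F_u$ give $\Phi\ge|e_f|+\gamma\widehat T\Phi$ for every action. Hence $\Delta_R\le\gamma C\Phi$.

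If $s$ is uniform on a level-$J$ cube, then $\theta(s)$ is uniform on $[0,h/2]^d$. Each $\beta_u(s)$ then has mean at most $\Lambda^{-d}\le 2^d/N$. The mean of $\Delta_R$ on such a cube is thus at most a constant times
$$h+\sum_t\gamma^t\max_x\frac1N\sum_uY_u(x,t,f).$$

Write $f_j(x)=f(\lfloor x\rfloor_j)$. Stratification gives $\zeta_u(\cdot\,;f_0)=0$. Also $|f-f_J|\le h$ and $|f_j-f_{j-1}|\le r2^{-j}$. Let $\mathcal G_j$ be the set of $\pm1$-valued functions that are constant on level-$j$ cubes. Since $\sum_uY_u(x,t,\cdot)$ is a seminorm, the last display is at most a constant times
$$h+\sum_t\gamma^t\sum_{j=1}^Jr2^{-j}\max_{x,\ g\in\mathcal G_j}\frac1N\sum_uY_u(x,t,g).\tag{5}$$
This bound does not depend on the reward.

*Concentration.* Fix $x$, $t$, $u$ and $g\in\mathcal G_j$. For a state-action pair $z$ of $P_u$, let $p_z$ be the probability that the uniform policy visits $z$ by time $t$. Then $\sum_zp_z\le t+1$. Any policy is at $z$ at time $t$ with probability at most $A^{t+1}p_z$.

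The probability of a first visit to $z$ does not depend on the transitions out of $z$. So $p_z$ is independent of $\zeta_u(z;g)$. For $\lambda>0$, Jensen's inequality and Hoeffding's lemma give
$$\mathbb Ee^{\lambda Y_u}\le A^{t+1}\sum_z\mathbb Ep_z\ \mathbb Ee^{\lambda|\zeta_u(z;g)|}\le2(t+1)A^{t+1}e^{\lambda^2/(2M)}\le A^{2(t+1)}e^{\lambda^2/(2M)}.$$

The $Y_u$ are independent across seeds, and $\log(|\mathcal X||\mathcal G_j|)\lesssim M2^{jd}+N$. Bounding the maximum of the exponentials by their sum and optimizing $\lambda$ gives
$$\mathbb E\max_{x,g}\frac1N\sum_uY_u(x,t,g)\lesssim\sqrt{\frac{(t+1)\log A}M}+\Big(\frac{2^j}\Lambda\Big)^{d/2}.$$
Since $d\ge3$, we have $\sum_{j\le J}2^{-j}(2^j/\Lambda)^{d/2}\lesssim1/\Lambda$. So the expectation of (5) satisfies the claimed bound. Fix a realization that does no worse. Finally, $Q_R$ varies by at most $Ch$ on a level-$J$ cube, which gives local accuracy. ∎

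For the lower bounds we use kernels that ignore the state. Action 0 leads to the origin, and every other action leads to a distribution on $\Omega=[1/2,1]^d$. Fix any model and put $\eta=2\,\mathrm{Err}/\gamma$. Let $\rho_1$ be the law of $s_1$ in the model when $s_0\sim\rho$ and $a_0=0$. The next lemma shows that the model cannot offset a one-step error later on.

**Lemma 5.** *We have $\int|s|\,d\rho_1\le\eta$. For every 1-Lipschitz $f$ that vanishes outside $\Omega$,*
$$\int\max_a|e_f(s,a)|\,d\rho_1(s)\le11\eta/\gamma .$$

*Proof.* We apply (1) four times. The policy that always plays 0, tested with $|\cdot|$, gives
$$\sum_{t\ge0}\gamma^t\,\widehat{\mathbb E}|s_{t+1}|\le\eta.\tag{6}$$
This proves the first claim.

Let $\phi=\operatorname{dist}(\cdot,\Omega)$ and $\psi=1/2-\phi$, so that $|f|\le\psi\le|\cdot|$. Let $a(\cdot)$ be a rule that selects nonzero actions. The action sequence $0,a(s_1),1,1,\dots$, tested with $\phi$, gives $\gamma\widehat{\mathbb E}\phi(s_2)\le2\eta$. Indeed, its first term is at least $-\eta$ and its other terms are nonnegative. The sequence $0,a(s_1),0,0,\dots$, tested with $\psi$, then gives
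$$\sum_{t\ge2}\gamma^t\,\widehat{\mathbb E}\psi(s_{t+1})\le3\eta.\tag{7}$$

Now let $a(\cdot)$ be any rule, and test $0,a(s_1),0,0,\dots$ with $f$. Use (6) for the first term and for the later terms on the event $a(s_1)=0$. Use (7) on the complementary event. We obtain $\gamma\int e_f(s,a(s))\,d\rho_1\le5\eta$.

Applying this to $f$ and $-f$ bounds the mean of $\max_ae_f-\min_ae_f$ by $10\eta/\gamma$. By (6), the mean of $|e_f(s,0)|$ is at most $\eta/\gamma$. ∎

Let $\mathcal E(m,L)$ be the supremum, over $K$-Lipschitz kernels, of the infimum of Err over $L$-Lipschitz $m$-outcome models. The value $L=\infty$ means that the model is unrestricted.

> **Theorem 3.** For $d(K+6)\le L\le\infty$,
> $$\min\Big\{1,\sqrt{\tfrac{\log A}m}+L^{-\frac d{d+2}}\Big\}\lesssim\frac{\mathcal E(m,L)}{m^{-1/d}}\lesssim\min\Big\{1,\sqrt{\tfrac{\log A}m}+L^{-\frac12}\Big\}.$$
> The upper bound is tight if $L\ge m/\log A$ or $A>L^{d/2}$. In particular, $\mathcal E(m,\infty)\asymp m^{-1/d}\min\{1,\sqrt{\log A/m}\}$.

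*Proof.* The upper bound follows from Lemma 4, with either $\Lambda=1$ or $\Lambda\asymp\sqrt{\min\{L,m\}}$. We prove the two terms of the lower bound separately. Place $N=16m$ disjoint open balls of radius $r\asymp m^{-1/d}$ in $\Omega$. In each construction, unused actions copy action 1.

*Dependence on $A$.* Let $x_j$ be the centers of the balls, and put $g_j=(r-|\cdot-x_j|)_+$. Every signed sum $\sum_j\sigma_jg_j$ is admissible in Lemma 5.

The Gilbert–Varshamov bound gives $2^m$ binary words of length $8m$ at mutual distance at least $2m$. Replacing each bit by 01 or 10 gives $2^m$ subsets of $\{1,\dots,N\}$ of size $8m$, with symmetric differences of size at least $4m$. Assign distinct such sets $B_a$ to the actions $1\le a<\min\{A,2^m\}$, and put $B_0=\emptyset$. Let action $a\neq0$ lead to the uniform law on $\{x_j:j\in B_a\}$.

Fix $s$ and put $y=r/(8m)$. The vector with coordinates $\min\{e_{g_j}(s,a),0\}$ has entries in $[-y,0]$. It equals $-y\mathbf 1_{B_a}$ except at the at most $m$ balls that contain an outcome of the model. These vectors are therefore at mutual Euclidean distance at least $y\sqrt{2m}$. Contraction and Sudakov minoration give
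$$\mathbb E_\sigma\max_a\sum_j\sigma_je_{g_j}(s,a)\gtrsim r\min\{1,\sqrt{\log A/m}\}.$$
Integrating over $\rho_1$ and applying Lemma 5 gives the same lower bound on $\eta$.

*Dependence on $L$.* Let $L<\infty$, and let $\ell\ge1$ be an integer with $k=\ell^d<A$. The *core* of a ball is the concentric ball of radius $r/2$. Divide the core of ball $j$ into $k$ cubes of radius $r'=r/(2\ell)$, with centers $x_{j,1},\dots,x_{j,k}$. Put $g_{j,a}=(r'-|\cdot-x_{j,a}|)_+$. Action $a\in\{1,\dots,k\}$ leads to the uniform law on $\{x_{j,a}\}_j$.

By Lemma 5, the set $\{|s|\le2\eta\}$ has $\rho_1$-mass at least $1/2$. Split it into $n\le(1+16\eta L/r)^d$ sets $Z_i$ of diameter at most $r/(8L)$. Assign each set an action $a(i)\in\{1,\dots,k\}$, using no action more than $\lceil n/k\rceil$ times. Define vectors
$$v_i(j,a)=\int_{Z_i}e_{g_{j,a}}(s,a(i))\,d\rho_1(s).$$

Fix a point of $Z_i$. At least $15N/16$ of the balls contain no outcome of the model from this point under $a(i)$. From any other point of $Z_i$, the model's transition law differs by at most $r/8$ in Wasserstein. It thus puts mass at most $1/4$ on the cores of those balls. It follows that
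$$\sum_j|v_i(j,a(i))|\ge r'\rho_1(Z_i)/2 .$$

Let $\sigma'_i$ be independent uniform signs. Lemma 5, Khintchine's inequality and Cauchy–Schwarz give
$$\frac{11\eta}\gamma\ge\max_\sigma\sum_i|\langle v_i,\sigma\rangle|\ge\mathbb E\Big\|\sum_i\sigma_i'v_i\Big\|_1\gtrsim\sum_{j,a}\Big(\sum_{i:\,a(i)=a}v_i(j,a)^2\Big)^{1/2}\ge\frac{r'}{4\sqrt{\lceil n/k\rceil}} .$$

Put $\kappa=\eta/r$. If $\kappa L\le\ell$, then $n\lesssim k$ and so $\kappa\gtrsim1/\ell$. Otherwise $\kappa>\ell/L$ and $\kappa\gtrsim\ell^{-1}(\ell/(\kappa L))^{d/2}$. Taking $\ell=1$ gives $\kappa\gtrsim L^{-d/(d+2)}$. If $A>L^{d/2}$, we may take $\ell=\lfloor\sqrt L\rfloor$, and both cases give $\kappa\gtrsim L^{-1/2}$. Finally, if $L\ge m/\log A$, the term $\sqrt{\log A/m}$ dominates in both bounds. ∎

Since $\mathcal E(m,L)$ is nonincreasing in $L$, models that themselves satisfy $\gamma L<1$ have worst-case error $\gtrsim m^{-1/d}$. Such models cannot improve on the Wasserstein rate.

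## 7 Conclusion and Future Work

A model that serves all Lipschitz rewards needs $\Theta(H^3\log A/\varepsilon^2)$ outcomes per transition in the worst case, while the minimizer of the Wasserstein loss can need exponentially many in the dimension. The saving comes from errors that vary quickly between states. A loss that scores each state separately cannot reward this variation, and a small Lipschitz constant forbids it.

Three questions remain. Theorem 2 covers only $\varepsilon\le c/H$. In Theorem 3, the exponent of $L$ is undetermined when $A\le L^{d/2}$ and $L<m/\log A$. Finally, our models have few outcomes but very many parameters, and we give no efficient way to train them. Losses that share one adversarial value function across states, such as that of Voloshin et al. (2021), are a natural starting point.
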